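# How Fast Can Training Be? Memory, Line-Search, and the Optimal Rate under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model can interpolate its data, stochastic gradient descent (SGD) with a line-search converges linearly without tuning. We ask how much faster any method can be if it cannot store a matrix the size of the Hessian. We answer this exactly for least-squares with $n$ Gaussian examples and random labels in dimension $d$, in the limit $n/d\to\beta$. The method may revisit examples, choose them adaptively and perform arbitrary computations. Its only restriction is $o(d^2)$ bits of working memory. We prove that the smallest training loss achievable after $t$ epochs is the solution of an explicit delay equation, and that a fixed cyclic order attains it. This resolves, for the training loss, a question of Sharan, Sidford and Valiant about regression with random access to the data. Under interpolation ($\beta<1$) the optimal loss decays as $e^{-\lambda t}$, where $\beta(e^\lambda-1)=\lambda$. The exponent $\lambda$ is larger than that of conjugate gradient, and more than twice that of any low-memory method that samples uniformly with replacement. It is attained with no tuning by cyclic SGD with the Armijo line-search and a momentum term delayed by one epoch.

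## 1 Introduction

Over-parameterized models can fit every training example, and this makes stochastic methods unusually effective. With a suitable constant step-size, SGD converges at the rates of full-batch gradient descent [1, 2]. Vaswani et al. [3] showed that a stochastic Armijo line-search finds such step-sizes automatically. They also combined the line-search with momentum as a heuristic, and left its analysis open. Other ways to speed up SGD include acceleration [4, 5], importance sampling [6], sampling without replacement [7], variance reduction and limited-memory quasi-Newton updates. Two questions lie behind this literature: (i) how fast can *any* such method reduce the training loss, and (ii) does the fastest method need tuning?

Classical lower bounds do not answer these questions for linear models. They either confine the iterates to a span of gradients [8] or hide the objective behind an oracle that reveals little of it per call [9, 10]. A training algorithm sees whole examples, so after one pass it could solve the problem by Gaussian elimination. What rules this out at scale is memory. Following Raz [11], memory lower bounds have been proved for regression when each example is seen once [12, 13, 14], and for non-smooth optimization with a subgradient oracle [15]. Training, however, makes repeated use of a fixed dataset. Sharan, Sidford and Valiant [12, Section 1.1] asked for the trade-off between memory, error and the number of reads when $O(d)$ examples sit in read-only storage. They noted that establishing any nontrivial gap between bounded and unbounded memory in this model was open.

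Here we determine this trade-off, including its constants, for random least-squares problems and all subquadratic memory budgets. Section 3 gives a curve $\ell(t)$ below which no such algorithm can bring the training loss in $t$ epochs. It also shows that uniform sampling with replacement loses more than a factor of two in the exponent, whatever update is used. Section 4 shows that a cyclic mini-batch method attains $\ell(t)$, so adaptive selection of examples gains nothing on these problems. It then shows that the line-search of [3], with a delayed momentum term, attains the optimal exponent without knowing the spectrum, the horizon or the target accuracy. Section 5 explains the proof, and Section 6 discusses implementation and scope.

The closest exact results concern restricted classes of algorithms. Average-case optimal rates are known for full-batch Krylov and momentum methods [16, 17], and limiting loss curves are known for particular stochastic momentum methods [18]. Approximate message passing is optimal among a class of full-batch first-order methods for certain estimation problems [19]. Our momentum term plays the role of the Onsager correction in message passing [20]. The lower bound borrows three ideas. Grouping inputs by the stages in which they are read comes from time-space trade-offs for branching programs [21, 22]. Removing a small structured part from a distribution of nearly full entropy is in the spirit of presampling [23]. The final step is Thomson's principle for electrical networks [24].

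## 2 Assumptions

We minimize the finite sum
$$f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w)=(\langle a_i,w\rangle-y_i)^2 .$$

**Random data.** The features $a_i\sim N(0,I_d)$ and labels $y_i\sim N(0,1)$ are all independent. We let $d\to\infty$ with $n/d\to\beta\in(0,\infty)$. Then $f(0)\to1$ and $\min f\to(1-1/\beta)_+$ in probability. For $\beta<1$, interpolation holds almost surely, and the ratio of the extreme non-zero eigenvalues of the Hessian tends to $\kappa=\big(\frac{1+\sqrt\beta}{1-\sqrt\beta}\big)^2$.

**Algorithms.** An algorithm has a state of $S$ bits. In each step it chooses an index $i$ as a function of its state, reads $(a_i,y_i)$ exactly, and computes a new state from the old state and this example. Its output $w\in\mathbb R^d$ is a function of its final state. These functions are arbitrary measurable maps. They may depend on the step number and on random bits that are not charged to the memory. Running for *$t$ epochs* means making $\lfloor tn\rfloor$ reads, in any order and with any repetitions. The number $t$ is fixed as $d\to\infty$.

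The memory is *subquadratic* if $S=o(d^2)$. This covers finite-precision implementations of SGD, Adam, SVRG, SAG with one stored scalar per example, conjugate gradient and L-BFGS. The restriction cannot be dropped, since $O(d^2)$ bits suffice to store the data and reach any fixed accuracy in one epoch.

## 3 Lower Bounds for All Low-Memory Methods

### 3.1 The optimal loss curve

Let $\psi(x)=x/(1+x)$. Define $\ell$ and its linearization $\bar\ell$ on $[0,\infty)$ by
$$\ell(t)=(1-t)_++\int_{(t-1)_+}^{t}\psi(\beta\ell(s))\,ds,\qquad 
\bar\ell(t)=(1-t)_++\int_{(t-1)_+}^{t}\beta\bar\ell(s)\,ds. \tag{1}$$

**Lemma 1.** *The equations (1) have unique non-negative continuous solutions, and $\ell(t)>(1-1/\beta)_+$ for all $t$. If $\beta<1$ and $\lambda>0$ solves $\beta(e^\lambda-1)=\lambda$, then for some $c_\beta>0$,*
$$c_\beta\, e^{-\lambda t}\le \ell(t)\le\bar\ell(t)\le \beta^{-1}e^{-\lambda t}.$$

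Appendix A contains the proof.

### 3.2 Convergence rates

The next two theorems are proved in Appendix D, using the tools of Appendices B and C.

**Theorem 1 (Arbitrary access).** *Assuming (a) random data and (b) subquadratic memory, the output $w$ of any algorithm that runs for $t$ epochs satisfies, for every $\epsilon>0$,*
$$\Pr\big[f(w)\le \ell(t)-\epsilon\big]\to0 .$$

Thus beating $\ell(t)$ by a fixed amount takes $\Omega(d^2)$ bits. Since $\ell(t)$ stays strictly above the limiting optimal value, reaching error $o(1)$ with subquadratic memory takes a superlinear number of reads, for every $\beta$.

**Theorem 2 (Sampling with replacement).** *Assuming (a) random data, (b) subquadratic memory and (c) indices drawn independently and uniformly, Theorem 1 holds with $\ell$ replaced by the solution of*
$$\ell_{\rm iid}'=\psi(\beta\ell_{\rm iid})-\ell_{\rm iid},\qquad \ell_{\rm iid}(0)=1 .$$
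*For $\beta<1$ we have $\ell_{\rm iid}(t)\ge(1-\beta)e^{-(1-\beta)t}$.*

The table compares exponents per epoch under interpolation. The second row is the known rate of the optimal Krylov method [16, 17].

| Method | Exponent | $\beta=0.5$ | $\beta=0.9$ | $\kappa\to\infty$ |
|---|---|---|---|---|
| Any method, with replacement (upper limit) | $1-\beta$ | 0.500 | 0.100 | $4/\sqrt\kappa$ |
| Full-batch conjugate gradient | $\log(1/\beta)$ | 0.693 | 0.105 | $4/\sqrt\kappa$ |
| Optimal method | $\lambda$ | 1.256 | 0.207 | $8/\sqrt\kappa$ |

From $\beta=\lambda/(e^\lambda-1)$ we get $\lambda>2(1-\beta)$ and $\lambda>\log(1/\beta)$ for all $\beta<1$.

## 4 Methods that Attain the Bound

### 4.1 Scheduled step-sizes

Split the data into $M$ consecutive mini-batches of nearly equal size and visit them cyclically. Let $I(s)$ be the batch used in step $s$, and let $T=\lfloor tM\rfloor$. Set $W_s=0$ for $s\le0$, write $p_s=W_{s-1}-W_{s-M}$, and update
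$$W_s=W_{s-1}-\frac{\eta_s}{d}\sum_{i\in I(s)}\Big[a_i\big(\langle a_i,p_s\rangle-y_i\mathbf 1_{s\le M}\big)-p_s\Big]. \tag{2}$$

**Theorem 3 (Exact optimality).** *Assuming random data, the method (2) with $\eta_s=1/\big(1+\beta\ell(\frac{T-s}{M})\big)$ satisfies, for each fixed $M\ge3$ and with probability tending to one,*
$$|f(W_T)-\ell(t)|\le C_{\beta,t}\sqrt{(\log M)/M}.$$

The method stores $O(M)$ vectors. Together with Theorem 1, this identifies $\ell(t)$ as the optimal loss for every $t$ and $\beta$.

### 4.2 Armijo line-search with delayed momentum

The schedule above depends on the horizon. The line-search removes this dependence. Let $i_k=1+(k\bmod n)$ and $w_k=0$ for $k\le 0$. As in [3], let $\eta_k$ be the largest step-size satisfying
$$f_{i_k}\big(w_k-\eta_k\nabla f_{i_k}(w_k)\big)\le f_{i_k}(w_k)-\tfrac12\eta_k\|\nabla f_{i_k}(w_k)\|^2 .$$
For the squared loss, this step projects $w_k$ onto the solutions of the $i_k$-th equation. We add the displacement over the last epoch, divided by $d$:
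$$w_{k+1}=w_k-\eta_k\nabla f_{i_k}(w_k)+\frac1d\,(w_k-w_{k-n}). \tag{3}$$

**Theorem 4 (Line-search).** *Assuming random data, the method (3) satisfies $f(w_{\lfloor tn\rfloor})\to\bar\ell(t)$ in probability for every $t$. Under interpolation this limit is at most $\beta^{-1}e^{-\lambda t}$.*

Both theorems are proved in Appendix E. By Lemma 1, for $\beta<1$ the best algorithm and the method (3) each need $\lambda^{-1}\log(1/\epsilon)+O_\beta(1)$ epochs to reach loss $\epsilon$. No algorithm with subquadratic memory saves more than a number of epochs that is independent of $\epsilon$.

## 5 The Idea of the Proof

An informal picture explains (1). Changing one residual by $j$ moves $w$ in a new direction. This adds noise of total squared size $\beta j^2$ to the other residuals. The noise on an example is invisible until that example is read again, so it acts as a new set of random labels. If $s$ epochs remain, a fraction $\ell(s)$ of it will survive. Removing a fraction $\eta$ of a unit residual therefore costs $(1-\eta)^2+\eta^2\beta\ell(s)$, whose minimum is $\psi(\beta\ell(s))$. It takes a full epoch to see all the new labels, and averaging the cost over that epoch gives (1).

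The difficulty is to justify the word "invisible". An algorithm can store checksums that tie all examples together, and can choose its next read from what it decodes. Lemma 3 handles this. Once the other examples are fixed, the record of the computation constrains a small group of examples only through the few examples read close to them in time. Such local information cannot anticipate a direction created later. We then arrange the directions created during the run in a tree (Appendix C) and prove that they are asymptotically orthogonal. A flow on the tree gives a dual certificate for the loss. Its value is the conductance of the tree, which the cyclic order minimizes.

## 6 Practical Considerations

**Memory.** The update (3) does not require storing an epoch of iterates. The vectors $w_k,w_{k-n},w_{k-2n},\dots$ are all advanced using the same example, so $\lceil t\rceil$ vectors suffice. The stability estimate in Appendix E shows that $O(\log d)$ bits per coordinate are enough.

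**Scope.** The lower bound applies to any worst-case class that contains these least-squares problems. The upper bounds are average-case statements, and the coefficient $1/d$ in (3) is matched to isotropic features. All results concern the training loss for a fixed number of epochs as $d\to\infty$. We give no finite-$d$ error bounds and report no experiments.

## 7 Conclusion

For random least-squares, we found the best training curve available to any algorithm with subquadratic memory and random access to the data. Under interpolation, cyclic SGD with the Armijo line-search and delayed momentum attains its exponent. Natural next steps are anisotropic features, non-quadratic losses, and a number of epochs that grows with the dimension.

## A Proof of Lemma 1

The right-hand sides of (1) define monotone Volterra operators $\mathcal T\le\bar{\mathcal T}$ with Lipschitz integrands. Picard iteration from any non-negative continuous function converges to the unique fixed point. Hence subsolutions lie below the solution, supersolutions lie above it, and $\ell\le\bar\ell$. Since $0\le\psi\le1$, the function $\ell$ is 1-Lipschitz.

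The number $x=(1-1/\beta)_+<1$ satisfies $\psi(\beta x)=x$. At a first time with $\ell(t)=x$, equation (1) would give $\ell(t)>x$. So $\ell>x$ everywhere.

Let $\beta<1$. The function $g(t)=e^{-\lambda t}/\beta$ satisfies $g(t)=\int_{t-1}^t\beta g$, and $\beta g\ge1$ on $[-1,0]$. Thus $\bar{\mathcal T}g\le g$, which gives the upper bound.

For the lower bound, let $g(t)=c(e^{-\lambda t}+e^{-2\lambda t})$ and $\chi=\beta\int_0^1e^{2\lambda s}ds>1$. Using $\psi\le 1$ and $\psi(\beta g)\ge\beta g-\beta g^2$,
$$\mathcal Tg(t)\ge\int_{t-1}^t\psi(\beta g)\ge ce^{-\lambda t}+\chi\big[c-c^2(1+e^\lambda)^2\big]e^{-2\lambda t}.$$
This is at least $g(t)$ for small $c$. ∎

## B Common Lemmas

### B.1 Notation and matrix estimates

Let $z_i=(a_i,y_i)\sim N(0,I_{d+1})$. Let $Z$ be the matrix with rows $z_i$, and $Z_B$ its restriction to the rows in $B$. Let $e$ be the last basis vector and $P=I-ee^\top$. For $\bar w=(-w,1)$ we have $f(w)=\|Z\bar w\|^2/n$. Define
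$$X_B=\frac1d\sum_{i\in B}(z_iz_i^\top-I),\qquad \varrho(\epsilon)=\sqrt{\epsilon\,(1+\log(1/\epsilon))}.$$
We write $o_P(1)$ for a quantity tending to zero in probability and $O_P(1)$ for a tight one. Fix $M\ge3$ and define the *groups* $I_c=\{i:\lfloor (c-1)n/M\rfloor<i\le\lfloor cn/M\rfloor\}$ for $c=1,\dots,M$.

**Lemma 2.** *There is $C=C(\beta)$ such that, with probability tending to one, $\|Z\|\le C\sqrt d$ and the following hold for all non-empty $B\subseteq[n]$:*

1. *$\|X_B\|\le C$;*
2. *$\|Z_BZ_B^\top/d-I\|$ and $\|Z_BPZ_B^\top/d-I\|$ are at most $C\varrho(|B|/n)$;*
3. *$\|Z_BX_{I_c}Z_B^\top/d\|\le C\varrho(|B|/n)$ whenever $B\cap I_c=\emptyset$.*

*Proof.* The bound on $\|Z\|$ is standard [25] and implies the first claim. Fix $B$ of size $k$, a unit vector $g$, and a symmetric matrix $H$ of bounded norm. The vector $Z_B^\top g$ is standard Gaussian, so Bernstein's inequality gives
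$$\Pr\big[|g^\top Z_BHZ_B^\top g-\operatorname{tr}H|>xd\big]\le2\exp(-c\,d\min(x,x^2)).$$
Take $x$ to be a large multiple of $\varrho(k/n)$. Apply a union bound over a $\frac14$-net of $9^k$ vectors $g$, the $\binom nk$ sets $B$, and all $k$. Use this with $H=I$, with $H=P$, and, conditionally on $Z_{I_c}$, with $H=X_{I_c}$, whose trace is $O_P(1)$. ∎

### B.2 Known and fresh vectors

Consider a sequence of deterministic algorithms with $O(d)$ reads and subquadratic memory. *Time $r$* is the moment after $\lfloor rn\rfloor$ reads. All times below are fixed rationals within the run. After the output is produced, we append one pass through all rows, so that every row is read after every time.

The *checkpoints* are the multiples of $1/l!$, where $l\to\infty$ so slowly that $l!\,S=o(d^2)$. Every fixed rational time is a checkpoint for large $d$. The *record* $\Pi_r$ lists all indices read up to time $r$ and the states at all checkpoints up to $r$. It has $o(d^2)$ bits.

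Let $I\subseteq[n]$ be deterministic. A random vector $u$ with $\|u\|=O_P(1)$ is **$(r,I)$-known** if it is within $o_P(1)$ of a member of a list with the following properties:

- The list has $\exp(o(d))$ members.
- It is a function of $\Pi_r$, a random seed independent of the data, the rows outside $I$, and the rows in a set $J$.
- The set $J$ has size $o(d)$ and is a function of $\Pi_r$ and the seed.

The two size bounds are deterministic. The choice of the member may depend on everything. A known vector remains known at later times and for smaller sets $I$. We say **$r$-known** when $I=[n]$. A vector $x$ is **$r$-fresh** if $\langle u,x\rangle=o_P(1)$ for every $r$-known $u$.

For $r\le r'$, a random set $B$ is **$(r,r')$-admissible** if two conditions hold. No row of $B$ is read during $(r,r']$. For each $i$, whether $i\in B$ is determined by the sequence of indices up to and including the first read of $i$ after time $r$.

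**Lemma 3 (Unread examples).** *Let $B\subseteq I$ be $(r,r')$-admissible and let $x,u$ be $(r',I)$-known. Suppose that $r=0$ or that $x$ is $r$-fresh. Then:*

1. *$x^\top X_Bx\ge-o_P(1)$.*
2. *If also $x^\top X_Bx\le o_P(1)$, then $u^\top X_Bx=o_P(1)$.*

*Proof.* We may assume that $x$ and $u$ are members of one list, built from one set $J$, and that all members have norm at most one. Let $\Lambda=o(d^2)$ bound the length of the record. Let $1\le h=o(d)$ bound the logarithm of the list size. Put
$$\delta=(\Lambda/d^2+h/d)^{1/4}\to0,\qquad m=\lceil\delta d\rceil .$$

*Step 1: chunks.* If $r>0$, cut $[0,r]$ at checkpoints into $L$ stages of $O(d/L)$ reads each. Let $L\to\infty$ slowly enough that this is possible and that $2^Lm=o(d)$. The *type* of a row is the set of stages in which it is read. If $r=0$, all types are empty.

Discard the $O(d/\sqrt L)$ rows whose type has more than $\sqrt L$ stages. Split the remaining rows of $I$ into *chunks* of $m$ rows of equal type, discarding fewer than $m$ rows of each type. In total $o(d)$ rows are discarded. For a chunk $C$, let $N(C)$ be the set of all rows read in the stages of its type. Then $|N(C)|=O(d/\sqrt L)=o(d)$. All these sets are functions of $\Pi_r$.

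Fix a value $\pi$ of the record. The event $\{\Pi_r=\pi\}$ is an intersection of one event per stage. The event for a stage says that the algorithm, started from the recorded state, reproduces the recorded indices and states during that stage. It depends only on the rows recorded for that stage.

Let $i\in D\subseteq C$. Given $\Pi_r=\pi$ and all rows outside $D$, the matrix $Z_D$ is Gaussian conditioned on the events of the stages in the type of $C$. Let $\nu_{D,i}$ be the resulting law of $z_i$. *This law depends only on $\pi$ and the rows in $N(C)\setminus D$.*

*Step 2: exceptional subspaces.* Let $\nu$ be a law on $\mathbb R^{d+1}$. For a subspace $V$, let $\mathrm{KL}(V)$ be the relative entropy of the projection of $\nu$ on $V$ with respect to the standard Gaussian on $V$. Write $\mathrm{KL}(\nu)$ for its value on the whole space. Starting from $V=\{0\}$, enlarge $V$ by at most two dimensions as long as this can raise $\mathrm{KL}(V)$ by more than $\delta$. By lower semicontinuity it is enough to try rational vectors in a fixed order, so the construction is measurable. It stops with
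$$\dim V\le2\,\mathrm{KL}(\nu)/\delta .$$
Write $P_V$ for the projection on $V$. The chain rule and Pinsker's inequality give, for $z\sim\nu$:

> (∗) For every subspace $E\perp V$ of dimension at most two, the law of $(P_Vz,P_Ez)$ is within total variation $\sqrt\delta$ of the law in which $P_Ez$ is replaced by an independent standard Gaussian on $E$.

Let $V_{D,i}$ be this subspace for $\nu_{D,i}$. Let $\mathcal L_C$ consist of $e$ and a $\delta$-net of the unit sphere of each $V_{D,i}$, $i\in D\subseteq C$, that has dimension at most $\delta d$. Then $|\mathcal L_C|\le 1+m2^m(3/\delta)^{\delta d}=\exp(o(d))$. Choose a chunk $C^*$ uniformly, using a new seed. By Step 1:

> (∗∗) Any vector selected from $\mathcal L_{C^*}$ is $r$-known.

*Step 3: revealing a chunk.* Number the chunks by a fixed rule, and let $C$ be the chunk with a given number. Condition on the seed of the list, on $\Pi_r$ and on all rows outside $C$. Continue the algorithm from time $r$, revealing each row of $C$ when it is first read. At time $r'$, also reveal the remaining rows of $J\cap C$, one by one.

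The next row to be revealed is always determined by what has already been revealed. So if that row is $i$ and the hidden rows form the set $D$, the conditional law of $z_i$ is $\nu_i:=\nu_{D,i}$. Write $V_i=V_{D,i}$.

Let $q_\pi$ be the probability of $\{\Pi_r=\pi\}$ given the rows outside $C=C(\pi)$. The conditional law of $Z_C$ has relative entropy $\log(1/q_\pi)$. Listing the rows in their order of revelation is a bijection that preserves the Gaussian measure. The chain rule and the concavity of $q\log(1/q)$ therefore give
$$\mathbb E\sum_{i\in C}\mathrm{KL}(\nu_i)=\sum_\pi\mathbb E\Big[q_\pi\log\frac1{q_\pi}\Big]\le\sum_\pi\Pr[\pi]\log\frac1{\Pr[\pi]}\le\Lambda .$$
Hence the expected number of $i\in C$ with $\dim V_i>\delta d$ is at most $2\Lambda/(\delta^2d)\le2\delta m$.

Let $B^\circ$ be the set of $i\in B\setminus J$ that lie in a chunk and have $\dim V_i\le\delta d$. Then $|B\setminus B^\circ|/d=o_P(1)$. For $i\in B^\circ$, put $x_i=x-P_{V_i}x$ and $u_i=u-P_{V_i}u$.

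*Step 4: averages of bounded functions.* The list is determined before any row of $B^\circ\cap C$ is revealed. Whether $i\in B^\circ$ is determined before $z_i$ is revealed. Fix a bounded function of
$$\big(\langle z_i,x_i\rangle,\ \langle z_i,u_i\rangle,\ \langle z_i,u-u_i\rangle\big).$$
For each fixed pair $(x,u)$ from the list, its centered values over $i\in B^\circ\cap C$ are bounded martingale differences. By Azuma's inequality and a union bound, the largest absolute sum over all pairs has expectation $O(\sqrt{mh})$. Summed over the chunks, this is $O(d\sqrt{h/m})=o(d)$.

Thus, up to $o_P(1)$, the normalized sum $\frac1d\sum_{B^\circ}$ of the function equals that of its conditional means, computed with $(x,u)$ held fixed. By (∗), in these means we may treat the first two arguments as centered Gaussians that are independent of the third, with the Gram matrix of $x_i,u_i$ as covariance.

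Let $\varphi_K$ denote clipping to $[-K,K]$. Put $\xi_i=\varphi_K(\langle z_i,x_i\rangle)$ on $B^\circ$ and $\xi_i=0$ elsewhere. Write $\approx$ for equality up to $o_P(1)$ plus a deterministic error bound that vanishes as $K\to\infty$. We claim that
$$\frac1d\sum_i\xi_i^2\approx\frac1d\sum_{B^\circ}\|x_i\|^2,\qquad 
\frac1d\sum_i\xi_i\langle z_i,u\rangle\approx\frac1d\sum_{B^\circ}\langle x_i,u\rangle. \tag{4}$$
The first relation is immediate. For the second, replace $\langle z_i,u\rangle$ by
$$\varphi_{K^2}(\langle z_i,u_i\rangle)+\varphi_{K^2}(\langle z_i,u-u_i\rangle).$$
The replacement is exact unless $|\langle z_i,u_i\rangle|$ or $|\langle z_i,u\rangle|$ exceeds $K^2/2$. With probability tending to one there are $O(d/K^4)$ such rows, by the averaging principle in the first case and by $\|Z\|=O(\sqrt d)$ in the second. By Cauchy–Schwarz they contribute $O(1/K)$. After the replacement the function is bounded. The product of $\xi_i$ with the second term has Gaussian mean zero, since $\varphi_K$ is odd. The product with the first term has Gaussian mean tending uniformly to $\langle x_i,u_i\rangle=\langle x_i,u\rangle$. This proves (4).

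Applying (4) also with $u=x$ gives
$$0\le\frac1d\sum_{i\in B}\big(\langle z_i,x\rangle-\xi_i\big)^2\approx\frac1d\|Z_Bx\|^2-\frac1d\sum_{B^\circ}\|x_i\|^2. \tag{5}$$
Freshness has not been used so far.

*Step 5: freshness.* If $r=0$, every $V_i$ is $\{0\}$. Otherwise, (∗∗) and freshness give $\max_{v\in\mathcal L_{C^*}}|\langle v,x\rangle|=o_P(1)$. So $\|P_{V_i}x\|=o_P(1)$ uniformly over $i\in B^\circ\cap C^*$. Averaging over $C^*$, we get in both cases $\frac1d\sum_{B^\circ}\|x-x_i\|=o_P(1)$.

The right-hand side of (5) is therefore $x^\top X_Bx+o_P(1)$. Letting $K\to\infty$ proves the first claim. By (4),
$$u^\top X_Bx\approx\frac1d\sum_{i\in B}\langle z_i,u\rangle\big(\langle z_i,x\rangle-\xi_i\big).$$
Cauchy–Schwarz, (5) and $K\to\infty$ prove the second claim. ∎

The next lemma will rule out outputs of very large norm.

**Lemma 4.** *If $x$ is an $r'$-known unit vector and $\epsilon_d\to0$, then $\Pr[\|Zx\|^2\le\epsilon_dd]\to0$.*

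*Proof.* Let $\mathcal E$ be this event and let $r=(r'-\frac12)_+$. Take $I=[n]$, and let $B$ be the set of rows not read during $(r,r']$, so that $|B|\ge n/2-1$. By (5), there is $\epsilon_d'\to0$ such that on $\mathcal E$, outside an event of probability $o(1)$, at least $n/3$ rows $i\in B^\circ$ have $\|x_i\|\le\epsilon'_d$.

If $r=0$, then $x_i=x$, so $\Pr[\mathcal E]\to0$. Otherwise, $C^*$ contains one of these rows with conditional probability at least $1/3$. In that case the member $x'$ of $\mathcal L_{C^*}$ nearest to $x$ is within $o(1)$ of $x$. So $x'$ is an $r$-known unit vector with $\|Zx'\|^2=o(d)$ with probability at least $\Pr[\mathcal E]/3-o(1)$. Induction on $\lceil 2r'\rceil$ completes the proof. ∎

## C The Tree of Directions

Suppose that the algorithm runs until time $T/M$, for an integer $T$. *Window* $s\le T$ is the interval $(\frac{s-1}M,\frac sM]$. Window $T+1$ is the appended pass.

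A *node* is a sequence $\omega=((s_1,c_1),\dots,(s_j,c_j))$ with $1\le s_1<\dots<s_j\le T+1$, in which consecutive group numbers $c_k$ are distinct. Its window is $s_j$ and its group is $c_j$. It is a *leaf* if $s_j=T+1$. For other nodes put $r_\omega=(s_j-1)/M$ and $r_\omega^+=s_j/M$. The root $\emptyset$ has window $0$, no group, and $r_\emptyset=r_\emptyset^+=0$. The number of nodes does not depend on $d$.

For a child $\omega\alpha$ of $\omega$, with $\alpha=(s,c)$, define
$$B_{\omega\alpha}=\{i\in I_c:\text{ the first read of $i$ after time $r_\omega$ lies in window }s\}.$$
Starting from $v_\emptyset=e$ and $\mu_\emptyset=1$, put
$$v_{\omega\alpha}=X_{B_{\omega\alpha}}v_\omega,\qquad b_{\omega\alpha}=|B_{\omega\alpha}|/d,\qquad \mu_{\omega\alpha}=b_{\omega\alpha}\mu_\omega .$$
Let $h_{\omega\alpha}\in\mathbb R^n$ equal $Zv_\omega/\sqrt d$ on $B_{\omega\alpha}$ and zero elsewhere. Then
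$$Z^\top h_{\omega\alpha}/\sqrt d=v_{\omega\alpha}+b_{\omega\alpha}v_\omega. \tag{6}$$
On the event of Lemma 2, all these vectors have bounded norm.

We augment the algorithm so that it stores its index history and accumulates each non-leaf $v_\omega$ as the rows are read. It rounds coordinates to multiples of $d^{-3}$ in $[-d,d]$. This costs $O(d\log d)$ bits, changes no reads, and causes errors of norm $o_P(1)$. Records refer to the augmented algorithm. Hence the partial sum of $v_\omega$ at time $r$ is $r$-known.

**Lemma 5.** *Let $\omega$ be a non-leaf node, let $c'$ differ from its group, and let $r'\ge r_\omega^+$. If $B\subseteq I_{c'}$ is $(r_\omega,r')$-admissible and $u$ is $(r',I_{c'})$-known, then $u^\top X_Bv_\omega=o_P(1)$.*

*Proof.* Let $U$ be the set of rows of $I_{c'}$ not read during $(r_\omega,r_\omega^+]$. It suffices to show:

- (a) $r_\omega=0$ or $v_\omega$ is $r_\omega$-fresh;
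- (b) $v_\omega^\top X_Uv_\omega\le o_P(1)$.

Indeed, $B\subseteq U$, and $U\setminus B$ is $(r_\omega,r_\omega^+)$-admissible. Part 1 of Lemma 3 for $U\setminus B$, together with (b), gives $v_\omega^\top X_Bv_\omega\le o_P(1)$. Part 2 then applies.

We use induction on the depth. At the root, (b) is the law of large numbers for the $y_i^2$. Assume the lemma for $\omega$, and consider a non-leaf child $\omega\alpha$ with $\alpha=(s,c)$.

Fix a large integer $Q$, and cut window $s$ at equally spaced times $r_0<\dots<r_Q$. Let $B_j$ be the part of $B_{\omega\alpha}$ whose defining read lies in $(r_j,r_{j+1}]$. Let $g_j$ be the restriction of $h_{\omega\alpha}$ to $B_j$, and put
$$\Delta_j=X_{B_j}v_\omega,\qquad x_j=\Delta_0+\dots+\Delta_{j-1},\qquad \varrho=\varrho(2/Q).$$
Below, $O(\cdot)$ bounds hold with probability tending to one, with constants independent of $Q$.

By the induction hypothesis, $\Delta_j$ has inner product $o_P(1)$ with every $(r_j,I_c)$-known vector. So $\Delta_j$ is $r_j$-fresh and every $x_j$ is $r_0$-fresh. Since $x_Q=v_{\omega\alpha}$, this proves (a). The hypothesis with $u=v_\omega$ gives $\|g_j\|^2=|B_j|\|v_\omega\|^2/d+o_P(1)$. Thus
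$$\|g_j\|=O(Q^{-1/2}),\qquad \Delta_j=Z^\top g_j/\sqrt d+O(1/Q). \tag{7}$$

For (b), fix $c'\ne c$. Let $U_j$ be the set of rows of $I_{c'}$ not read during $(r_0,r_j]$, and let $R_j=U_j\setminus U_{j+1}$. Put $\Phi_j=x_j^\top X_{U_j}x_j$. Then $\Phi_0=0$ and
$$\Phi_{j+1}-\Phi_j=2\langle X_{U_j}x_j,\Delta_j\rangle+\Delta_j^\top X_{U_{j+1}}\Delta_j-\big(x_j^\top X_{R_j}x_j+2\Delta_j^\top X_{R_j}x_j\big).$$

*First term.* The vector $X_{U_j}x_j$ is $(r_j,I_c)$-known, because $U_j$ is determined by $\Pi_{r_j}$ and lies outside $I_c$. So this term is $o_P(1)$.

*Second term.* Lemma 2(3) and (7) give $\Delta_j^\top X_{I_{c'}}\Delta_j=O(\varrho/Q)$. Split $I_{c'}\setminus U_{j+1}$ into the rows that are read during $(r_j,r_{j+1}]$ and those that are not. The former number $O(d/Q)$, so they contribute at least $-O(1/Q)\|\Delta_j\|^2$. The latter form an $(r_j,r_{j+1})$-admissible set, so they contribute at least $-o_P(1)$ by Lemma 3. Hence the second term is at most $O(\varrho/Q)$.

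*Third term.* The sets $R_j$ and $B_j$ are disjoint, each of size at most $n/Q$. So Lemma 2(2) and (7) give $\|Z_{R_j}\Delta_j\|/\sqrt d=O(\varrho/\sqrt Q)$. By Young's inequality,
$$2|\Delta_j^\top X_{R_j}x_j|\le\varrho\,\|Z_{R_j}x_j\|^2/d+O(\varrho/Q)=\varrho\,x_j^\top X_{R_j}x_j+O(\varrho/Q).$$
The set $R_j$ is $(r_0,r_j)$-admissible, so $x_j^\top X_{R_j}x_j\ge-o_P(1)$ by Lemma 3. As $\varrho\le1$, the bracket is at least $-O(\varrho/Q)$.

Summing over $j$ gives $\Phi_Q\le O(\varrho)$. The quantity $\Phi_Q$ is the one in (b) and does not depend on $Q$. Letting $Q\to\infty$ proves (b). ∎

**Lemma 6 (Orthogonality).** *For non-leaf nodes, $\langle v_\omega,v_{\omega'}\rangle=\mu_\omega\mathbf 1_{\omega=\omega'}+o_P(1)$. For non-root nodes, $\langle h_\omega,h_{\omega'}\rangle=\mu_\omega\mathbf 1_{\omega=\omega'}+o_P(1)$.*

*Proof.* If two non-leaf nodes have different windows, the earlier vector is known when the later window begins. Lemma 5, applied to the parent of the later node, shows that their inner product is $o_P(1)$. With $\|e\|=1$, this covers all pairs involving the root. We continue by induction on the total depth.

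Consider $\omega\alpha$ and $\omega'\alpha'$, where the window of $\omega$ is at least that of $\omega'$. The set $B=B_{\omega\alpha}\cap B_{\omega'\alpha'}$ is $(r_\omega,r_\omega^+)$-admissible, and $v_{\omega'}$ is $r_\omega^+$-known. By Lemma 5,
$$\langle h_{\omega\alpha},h_{\omega'\alpha'}\rangle=v_{\omega'}^\top X_Bv_\omega+\frac{|B|}d\langle v_\omega,v_{\omega'}\rangle=\frac{|B|}d\langle v_\omega,v_{\omega'}\rangle+o_P(1).$$
Distinct children of a node have disjoint sets, so the induction hypothesis gives the claim for $h$.

It remains to treat $v$ for two nodes in the same window. Subdivide that window as in the previous proof. For $j\ne k$ we have $\langle\Delta_j,\Delta'_k\rangle=o_P(1)$, since the later increment is fresh when the earlier one is known. By (7) and Lemma 2(2), $\langle\Delta_j,\Delta_j'\rangle=\langle g_j,g_j'\rangle+O(\varrho/Q)$. Summing and letting $Q\to\infty$ gives $\langle v_{\omega\alpha},v_{\omega'\alpha'}\rangle=\langle h_{\omega\alpha},h_{\omega'\alpha'}\rangle+o_P(1)$. ∎

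## D Proofs for Theorems 1 and 2

An estimate in probability that holds for every sequence of deterministic algorithms also holds for randomized ones, by fixing the least favorable random bits for each $d$. Fix $M$, let $T=\lceil tM\rceil$, and pad the run with unused reads until time $T/M$.

### D.1 Conductances

Put $G_\omega=\infty$ at the leaves, with $\psi(\infty)=1$. At other nodes put
$$G_\omega=\sum_\alpha b_{\omega\alpha}\,\psi(G_{\omega\alpha}). \tag{8}$$
Define $k_j=\infty$ for $j<0$, and $k_j=\frac\beta M\sum_{l=1}^{M-2}\psi(k_{j-l})$ for $j\ge0$. By induction this sequence is positive and non-increasing. We claim that
$$G_\omega\ge k_{T-s}-o(1)\qquad\text{for every node $\omega$ with window } s\le T. \tag{9}$$

The sets of the children of $\omega$ contain every row except those in its group and those read in its window. Their weights $b_{\omega\alpha}$ thus sum to at least $\beta(M-2)/M-o(1)$. Each window up to $T$ carries weight at most $\beta/M+o(1)$. By backward induction, a child in window $s+l$ has $\psi(G_{\omega\alpha})\ge\psi(k_{T-s-l})-o(1)$, and this bound is non-decreasing in $l$. The resulting bound on (8) is smallest when the earliest windows are filled. This proves (9).

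Since $\ell$ is Lipschitz, $\beta\ell(j/M)$ satisfies the recursion for $k_j$ up to an error $O(1/M)$. The discrete Grönwall inequality gives
$$k_T=\beta\ell(t)+O_{\beta,t}(1/M). \tag{10}$$

### D.2 The dual certificate

Define
$$\theta_\emptyset=-1,\qquad\theta_{\omega\alpha}=-\theta_\omega\,\frac{\psi(G_{\omega\alpha})}{G_\omega},\qquad h=\sum_{\omega\ne\emptyset}\theta_\omega h_\omega .$$
These coefficients are random, but bounded by (9). Equation (8) gives $\sum_\alpha b_{\omega\alpha}\theta_{\omega\alpha}=-\theta_\omega$. So the identities (6) telescope to
$$Z^\top h/\sqrt d=e+\sum_{\omega\text{ leaf}}\theta_\omega v_\omega. \tag{11}$$

The sum of $\theta^2\mu$ over the strict descendants of $\omega$ equals $\theta_\omega^2\mu_\omega/G_\omega$. This follows by induction from the leaves, using $1+1/G=1/\psi(G)$ and (8). Lemma 6 therefore gives
$$\|h\|^2=1/G_\emptyset+o_P(1).$$

Let $w$ be the output and $u=\bar w/\|\bar w\|$. The vector $u$ is $(T/M)$-known. The set of a leaf $\omega\alpha$ is $(r_\omega,T/M)$-admissible, so Lemma 5 gives $\langle u,v_{\omega\alpha}\rangle=o_P(1)$. Taking the inner product of (11) with $\bar w$,
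$$\langle h,Z\bar w\rangle/\sqrt d=1+o_P(1)\,\|\bar w\| .$$

On the event $f(w)\le2$ we have $\|Zu\|^2\le2n/\|\bar w\|^2$. By Lemma 4, $\|\bar w\|=O_P(1)$ on this event. Cauchy–Schwarz now yields
$$f(w)\ge G_\emptyset/\beta-o_P(1). \tag{12}$$
If $f(w)>2$, then (12) holds because $G_\emptyset\le n/d$. Combining (9), (10) and (12), and taking $M$ large, proves Theorem 1. ∎

### D.3 Sampling with replacement

Inequality (12) remains valid, and we pad with uniformly random reads. The weights now converge in probability. For a non-root node with window $s\le T$, the children in window $s+l\le T$ have limiting total weight
$$\beta\,(1-\tfrac1M)\big(e^{-l/M}-e^{-(l+1)/M}\big).$$
Its leaves have limiting weight $\beta(1-\frac1M)e^{-(T-s+1)/M}$. At the root, the same formulas hold up to a factor $1+O(1/M)$. By (8) and Grönwall's inequality, the limit of $G_\emptyset/\beta$ is within $O(1/M)$ of the solution of
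$$\ell_{\rm iid}(t)=e^{-t}+\int_0^te^{-(t-s)}\psi(\beta\ell_{\rm iid}(s))\,ds .$$
This is the integral form of the stated differential equation. For $\beta<1$, that equation gives $(1/\ell_{\rm iid})'\le(1-\beta)/\ell_{\rm iid}+\beta^2$. Hence $1/\ell_{\rm iid}(t)\le e^{(1-\beta)t}/(1-\beta)$, which proves Theorem 2. ∎

## E Proofs for Theorems 3 and 4

Here $\varrho=\varrho(1/M)$. All $O(\cdot)$ bounds hold with probability tending to one for fixed $M$, with constants depending only on $\beta$ and $t$.

### E.1 The mini-batch method

Apply Appendix C to the cyclic order, with the groups as mini-batches. Window $s$ reads exactly the group $I(s)$. We ignore nodes with $\mu_\omega=0$. The children of a node in window $s\ge1$ have the sets $I(s')$ for $s<s'<s+M$. The children of the root have the sets $I(1),\dots,I(M)$. A child is a leaf when $s'>T$.

Consider (2) with any deterministic $\eta_s\in[0,1]$. In the notation $\bar W_s=(-W_s,1)$, it reads
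$$u_s:=\bar W_s-\bar W_{s-1}=-\eta_sPX_{I(s)}q_s,\qquad q_s=\bar W_{s-1}-\mathbf 1_{s>M}\bar W_{s-M}.$$
Put $\gamma_\emptyset=1$ and $\gamma_{\omega\alpha}=-\eta_\alpha\gamma_\omega$. Here $\eta_\alpha$ is the step-size of the window of $\alpha$, and $\eta_\alpha=0$ for leaves. By Lemma 6, $Pv_\omega=v_\omega+o_P(1)$ at all non-leaf nodes other than the root. Induction on $s$ then gives
$$u_s=\sum_{\omega\text{ in window }s}\gamma_\omega v_\omega+o_P(1).$$

Let $g_s=-\eta_sZ_{I(s)}q_s/\sqrt d$, padded with zeros. It equals the same sum with $h_\omega$ in place of $v_\omega$, up to $o_P(1)$. By Lemma 6, and up to $o_P(1)$,
$$\|u_s\|^2=\|g_s\|^2=\eta_s^2\,\frac\beta M\|q_s\|^2,\qquad\|q_s\|^2\le1+\sum_{s'<s}\|u_{s'}\|^2 .$$
Hence $\|q_s\|=O(1)$ and $\|g_s\|=O(M^{-1/2})$. Lemma 2(2) now gives
$$Z_{I(s)}u_s/\sqrt d=g_s+O(\varrho/\sqrt M). \tag{13}$$

Outside the group of $\omega$, the vector $Zv_\omega/\sqrt d$ equals $\sum_\alpha h_{\omega\alpha}$. Inside that group we use (13). Each group is visited $O(1)$ times and the groups are disjoint, so the errors in (13) have total norm $O(\varrho)$. Therefore
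$$Z\bar W_T/\sqrt d=\sum_{\omega\alpha}(\gamma_\omega+\gamma_{\omega\alpha})\,h_{\omega\alpha}+O(\varrho).$$
By Lemma 6, the squared norm of the sum is $H_\emptyset+o_P(1)$, where $H=0$ at the leaves and
$$H_\omega=\sum_\alpha b_{\omega\alpha}\big[(1-\eta_\alpha)^2+\eta_\alpha^2H_{\omega\alpha}\big].$$

For $\eta=1/(1+x)$ we have $(1-\eta)^2+\eta^2x=\psi(x)$. So with the schedule of Theorem 3, the values $\beta\ell(\frac{T-s}M)$ satisfy this recursion up to $O(1/M)$. Grönwall's inequality gives $f(W_T)=\ell(t)+O(\varrho)$, which proves Theorem 3. ∎

With $\eta_s\equiv1$, the same argument gives
$$f(W_T)=\bar\ell(T/M)+O(\varrho). \tag{14}$$

### E.2 The line-search method

With $i=i_k$, the update (3) is
$$\bar w_{k+1}=\bar w_k-\frac{\langle z_i,\bar w_k\rangle}{\|a_i\|^2}Pz_i+\frac1d(\bar w_k-\bar w_{k-n}).$$
We compare it with (2) for $\eta_s\equiv1$ and $T=\lceil tM\rceil$, carried out one example at a time. Put $\hat w_k=e$ for $k\le0$, and $\hat w_{k+1}=\hat w_k-PX_{\{i\}}q_s$ when step $k$ lies in window $s$. At the end of that window $\hat w$ equals $\bar W_s$. Within the window it moves by $O(\|g_s\|+1/M)=O(M^{-1/2})$.

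We can write
$$\hat w_{k+1}=\hat w_k-\frac{\langle z_i,\hat w_k\rangle-\epsilon_k}{\|a_i\|^2}Pz_i+\frac1d(\hat w_k-\hat w_{k-n}+\epsilon_k'),$$
where
$$\epsilon_k=\langle z_i,\hat w_k\rangle-\frac{\|a_i\|^2}d\langle z_i,q_s\rangle,\qquad\epsilon_k'=Pq_s-(\hat w_k-\hat w_{k-n}).$$
Since $Pq_s=\bar W_{s-1}-\bar W_{s-M}$, we have $\|\epsilon_k'\|=O(M^{-1/2})$. Next,
$$\epsilon_k=\langle z_i,\hat w_k-\bar W_{s-1}\rangle+\mathbf 1_{s>M}\langle z_i,\bar W_{s-M}\rangle+\Big(1-\frac{\|a_i\|^2}d\Big)\langle z_i,q_s\rangle .$$
View each term as a vector indexed by $i\in I(s)$. Each has norm $O(\varrho\sqrt{d/M})$, for the following reasons.

- *First term.* Up to an error of norm $O(\sqrt d/M)$, it equals $\sqrt d\,\Gamma g_s$, where $\Gamma$ is the strictly lower triangular part of $Z_{I(s)}PZ_{I(s)}^\top/d$. Repeated halving of $I(s)$ writes $\Gamma$ as a sum over levels $l\ge0$. Each level is a direct sum of off-diagonal blocks on sets of $O(2^{-l}n/M)$ rows. Lemma 2(2) gives $\|\Gamma\|=O\big(\sum_l\varrho(2^{-l}/M)\big)=O(\varrho)$.
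- *Second term.* We have $Z_{I(s)}\bar W_s=\mathbf 1_{s>M}Z_{I(s)}\bar W_{s-M}+Z_{I(s)}(q_s+u_s)$. Equation (13) bounds the last summand, and each group is visited $O(1)$ times.
- *Third term.* We have $\max_i|1-\|a_i\|^2/d|=o_P(1)$.

Summing over the windows gives $\frac1d\sum_k\epsilon_k^2=O(\varrho^2)$.

Let $\delta_k=\bar w_k-\hat w_k$, whose last coordinate is zero. One step projects $\delta_k$ onto the orthogonal complement of $Pz_i$, adds a multiple of $Pz_i$ of length $|\epsilon_k|/\|a_i\|$, and adds $(\delta_k-\delta_{k-n}-\epsilon_k')/d$. Hence $D_k=\max_{j\le k}\|\delta_j\|$ satisfies
$$D_{k+1}^2\le\Big(1+\frac Cd\Big)D_k^2+\frac Cd\big(\epsilon_k^2+\|\epsilon_k'\|^2\big).$$
Over $O(d)$ steps this gives $D_k=O(\varrho)$. Rounding errors of size $d^{-3}$ per coordinate can be absorbed into $\epsilon_k'$.

It follows that $\|\bar w_{\lfloor tn\rfloor}-\bar W_T\|=O(\varrho)$. By (14) and $\|Z\|=O(\sqrt d)$,
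$$f(w_{\lfloor tn\rfloor})=\bar\ell(t)+O(\varrho).$$
The left-hand side does not depend on $M$. Letting $M\to\infty$ and applying Lemma 1 proves Theorem 4. ∎
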